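# The Stein Effect of Adaptive Pairwise Clustering in Regression with Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalties that tie regression coefficients together are usually justified by assuming that the true coefficients contain ties. We ask whether the adaptive Pairwise Absolute Clustering and Sparsity (PACS) estimator improves on least squares without that assumption. Let the number of predictors $p$ grow, with penalization parameter $\lambda\sim t\sigma^2/p$. For a class of designs that includes orthonormal and Gaussian designs, we obtain the limiting estimator and its exact risk. The estimator asymptotically dominates least squares if and only if $t\le t^*$. The threshold $t^*$ is the best constant in an interpolation inequality, lies between $3$ and $3.31$, and does not depend on the degree of collinearity. The choice $t=3/2$ always secures two thirds of the James–Stein improvement, and can exceed that improvement by an arbitrarily large factor. For orthonormal designs, the same threshold determines asymptotic minimaxity over the whole parameter space.

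KEY WORDS: Adaptive weights; Hilbert transform; Isotonic regression; Minimaxity; Stein effect; Supervised clustering.

## 1 Introduction

A penalized estimator is often applied to data that lack the structure for which it was designed. Exact ties among regression coefficients are a strong assumption, so it matters what a clustering penalty costs when there are none.

Consider the linear model
$$\mathbf y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X$ has $p$ linearly independent columns. Let $\tilde\beta$ be the ordinary least squares (OLS) estimate. The adaptive PACS estimate $\hat\beta$ of Sharma, Bondell and Zhang (2013) minimizes $\|\mathbf y-Xb\|^2+\lambda P(b)$, where
$$P(b)=\sum_{j}\frac{|b_j|}{|\tilde\beta_j|}+\sum_{j<k}\frac{|b_k-b_j|}{|\tilde\beta_k-\tilde\beta_j|}+\sum_{j<k}\frac{|b_k+b_j|}{|\tilde\beta_k+\tilde\beta_j|}.\tag{1}$$
This combines the pairwise terms of the OSCAR (Bondell and Reich, 2008) with the weighting of the adaptive LASSO (Zou, 2006). Sharma et al. proved an oracle property for fixed $p$. They also reported lower test error than OLS on all three of their data sets, including one on which the LASSO, adaptive LASSO and elastic net did worse than OLS.

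Existing theory gives little reason to expect a general guarantee. Tuning for consistent selection makes the maximal scaled risk diverge (Leeb and Pötscher, 2008). The LASSO, unlike the estimator of James and Stein (1961), does not dominate OLS (Hansen, 2016). Estimators that do have such guarantees were built for the purpose. Examples are the minimax thresholding rules of Zhou and Hwang (2005) and the empirical Bayes method of Jiang and Zhang (2009).

For fixed weights, Hu and Lu (2022) obtained high dimensional limits for sorted $L_1$ penalties, which include the OSCAR, and Radchenko and Mukherjee (2017) found the population limit of pairwise fusion. For data dependent weights, Chiquet, Gutierrez and Rigaill (2017) showed that weights decreasing in distance preserve the order of sample means. Bernardi, Canale and Stefanucci (2025) derived the degrees of freedom of the adaptive LASSO. To our knowledge, the risk of a pairwise penalty with the singular random weights in (1) has not been determined in high dimensions.

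In this paper we determine that risk and show that the weights produce a Stein effect. Section 2 identifies the limiting estimator. Section 3 gives the exact range of $\lambda$ for dominance over OLS. Section 4 removes all restrictions on $\beta$ for orthonormal designs. Section 5 contains examples and Section 6 a discussion. Proofs are in the appendix.

## 2 The Limiting Shrinkage Rule

### 2.1 Setup

Rescaling the response leaves (1) unchanged, so we take $\sigma=1$. In general, $\lambda$ and $\beta$ should be read as $\lambda/\sigma^2$ and $\beta/\sigma$. The normalized prediction risk is
$$R_p(\beta)=p^{-1}E\|X(\hat\beta-\beta)\|^2,$$
and the corresponding risk of OLS is $1$. Since $P(\tilde\beta)=p^2$, comparing the objective at $\hat\beta$ and $\tilde\beta$ gives
$$\|X(\hat\beta-\tilde\beta)\|^2+\lambda P(\hat\beta)\le\lambda p^2.\tag{2}$$
Thus the penalty has no first order effect if $\lambda p\to0$. We assume $\lambda p\to t\in(0,\infty)$. In Sections 2 and 3, $\lambda$ may depend on the data provided this convergence holds in $L_1$. This permits estimation of $\sigma^2$.

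Write $G=X^TX$ and $\Sigma=G^{-1}$. We assume the following conditions as $p\to\infty$.

(A) $X$ is independent of $\epsilon$, and the law of $G$ is unchanged by permuting the predictors or changing their signs.

(B) For some constant $c$, the eigenvalues of $G$ lie in $[1/c,c]$ with probability tending to one.

(C) For some constant $v$, both $\max_j|G_{jj}-1|$ and $\max_{j,k}|\Sigma_{jk}-v\delta_{jk}|$ tend to zero in probability.

The number $v\ge1$ is the variance inflation factor, and we put $\theta=v-1$. Orthonormal designs satisfy the conditions with $v=1$. Designs with independent $N(0,1/n)$ entries and $p/n\to\gamma<1$ satisfy them with $v=1/(1-\gamma)$. Here (C) follows by a union bound from $u^T\Sigma u\sim n/\chi^2_{n-p+1}$ for fixed unit vectors $u$.

A fixed design satisfying (B) and (C) is covered if the risk is averaged over signed permutations of $\beta$. Conditions of this kind also appear in universality results for approximate message passing (Wang, Zhong and Fan, 2024).

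### 2.2 The Limit and Its Risk

Let $\Pi_p$ be the empirical distribution of the $2p$ numbers $\pm\beta_j$. Suppose $\Pi_p$ converges weakly to a law $\Pi$ with finite second moment $s^2$. Let $Z=B+\sqrt v\,N$, where $B\sim\Pi$ and $N\sim N(0,1)$ are independent, and let $f$ be the density of $Z$. Its Hilbert transform and its score are
$$h(x)=\text{p.v.}\!\int\frac{f(u)}{x-u}\,du,\qquad \rho(x)=-\frac{f'(x)}{f(x)}.$$
Let $\mathcal H$ be the space of odd functions in $L_2(f)$, and let $\mathrm{id}$ be the identity function. Put $\mathcal I=\|\rho\|^2$. We use the standard facts
$$\frac1{s^2+v}\le\mathcal I\le\frac1v,\qquad x-v\rho(x)=E(B\mid Z=x)\ \text{ is nondecreasing}.\tag{3}$$
The identity in (3) is Tweedie's formula (see Efron, 2011).

Define
$$q(\psi,\phi)=\langle\psi,\phi\rangle-\theta\langle\psi,\rho\rangle\langle\phi,\rho\rangle,\qquad 
\mathcal P(S)=\iint\frac{|S(x)-S(x')|}{|x-x'|}f(x)f(x')\,dx\,dx',$$
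and write $q(\psi)=q(\psi,\psi)$. By (3), $\|\psi\|^2/v\le q(\psi)\le\|\psi\|^2$, so $q$ is an equivalent inner product on $\mathcal H$.

**Theorem 1.** *(Limiting rule). Assume (A)–(C), $\lambda p\to t$ and $\Pi_p\to\Pi$. The functional*
$$\mathcal F(\psi)=q(\psi)+t\,\mathcal P(\mathrm{id}-\psi)$$
*has a unique minimizer $\psi_t\in\mathcal H$. With $S_t=\mathrm{id}-\psi_t$, the following hold:*

1. *The empirical distribution of the pairs $\pm(\tilde\beta_j,\hat\beta_j)$ converges weakly, in probability, to the law of $(Z,S_t(Z))$.*
2. *The risk satisfies $R_p(\beta)\to\mathcal R(t,\Pi):=1+q(\psi_t)-2\langle\psi_t,\rho\rangle$.*

Each PACS coefficient therefore becomes a function of its own OLS coefficient, even when $v>1$. The reason is that $1/|x-x'|$ is not integrable across the diagonal. Scatter among estimates with nearly equal OLS values would incur an infinite limiting penalty. Brezis (2002) uses divergent integrals in a similar way to recognize constant functions.

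### 2.3 An Explicit Form

Let $\operatorname{Iso}$ denote projection in $L_2(f)$ onto the nondecreasing functions. Let $\mathcal C$ be the closed convex set of $\psi\in\mathcal H$ for which $\mathrm{id}-\psi$ is nondecreasing.

**Proposition 1.** *Let $\psi^\circ$ minimize $q(\psi)-2t\langle h,\psi\rangle$ over $\mathcal C$, and put $a=\langle\psi^\circ,\rho\rangle$. If $\theta a\ge0$, then $\psi_t=\psi^\circ$ and*
$$S_t=\operatorname{Iso}\Big(\mathrm{id}-t\,h+\theta a\,\frac{f'}{f}\Big).\tag{4}$$

The hypothesis is automatic when $v=1$. The proof of Theorem 2 shows that it holds for every $v$ throughout the dominance range.

The correction $-th$ has the form of the free probability analogue of Tweedie's formula, which is used to denoise eigenvalues (Bun et al., 2016; Février, Nica and Szpojankowski, 2024). Sums of inverse gaps followed by isotonization also appear in the covariance estimator of Stein (1986). The last term in (4) is a multiple of the classical Tweedie correction. Collinearity thus leads the adaptive PACS to use the score of $f$, although the procedure never estimates a density.

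## 3 Dominance Properties

For an even probability density $f$ with characteristic function $\hat f$, define
$$m(f)=\int_0^\infty k\hat f(k)^2\,dk,\qquad J(f)=\frac{\pi^2}{3}\int f^3 .$$
Up to normalization, $J$ is the free Fisher information of Voiculescu (1993). Both quantities scale in the same way under dilation. Let
$$t^*=\inf_f\frac{2m(f)}{J(f)},$$
where the infimum is over even densities for which both are finite. This is the best constant in a fractional Gagliardo–Nirenberg inequality.

**Proposition 2.** *We have $3\le t^*\le6\sqrt3/\pi<3.31$. Every even density with finite variance satisfies $m(f)\int x^2f\ge4/9$. For the density of Section 2.2, $m=\langle h,\rho\rangle$ and $J=\|h\|^2$.*

**Theorem 2.** *(Dominance). Let $v\ge1$ be arbitrary.*

1. *If $0<t\le t^*$, then for every $\Pi$,*
$$1-\mathcal R(t,\Pi)\ \ge\ \frac{2tm-t^2J}{1-\theta\mathcal I}\ \ge\ \max\Big\{t(t^*-t)J,\ \frac{8t(1-t/t^*)}{9(1+s^2)}\Big\}.\tag{5}$$
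2. *If $t>t^*$, then $\mathcal R(t,\Pi)>1$ for some $\Pi$.*

For $t<t^*$ the improvement is strict for every $\Pi$, whether or not there are zeros or ties.

**Corollary 1.** *Assume (A)–(C) and $\lambda p\to t$. Then*
$$\limsup_{p\to\infty}\ \sup_{\|\beta\|^2\le Mp}R_p(\beta)\le1\quad\text{for every }M<\infty$$
*if and only if $t\le t^*$. If $t=3/2$, then uniformly on each of these balls,*
$$1-R_p(\beta)\ge\tfrac23\{1-R_p^{JS}(\beta)\}-o(1),$$
*where $R_p^{JS}$ is the risk of the James–Stein estimator $\{1-(p-2)/\|X\tilde\beta\|^2\}\tilde\beta$.*

## 4 Extension to Unrestricted Coefficients

For orthonormal designs the risk formula holds uniformly over all of $\mathbb R^p$, with a rate.

**Theorem 3.** *(Asymptotic minimaxity). Suppose $X^TX=I_p$ and $\lambda=t/p$. There is a constant $C_t$, depending only on $t$, such that*
$$\sup_{\beta\in\mathbb R^p}|R_p(\beta)-\mathcal R(t,\Pi_p)|\le C_t\,p^{-1/4}.$$
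*Consequently, $\sup_\beta R_p(\beta)$ tends to the minimax value $1$ if and only if $t\le t^*$.*

**Remark 1.** Fixed weights cannot achieve this while improving on OLS. With any fixed norm as penalty, $\tilde\beta-\hat\beta$ is the projection of $\tilde\beta$ on a compact convex set. Let $u$ be a point of that set farthest from the origin. Along $\beta=Lu$ with $L\to\infty$, the projection tends to $u$ and the risk tends to $1+\|u\|^2/p$. Asymptotic minimaxity therefore forces $\|\hat\beta-\tilde\beta\|^2=o(p)$ for all data.

**Remark 2.** Exact dominance fails for every fixed $p$. Take $\beta=L\beta^0$, where the $|\beta^0_j|$ are distinct and nonzero and $L$ is large. On the event $\|\tilde\beta-\beta\|\le\sqrt L$,
$$\hat\beta=\tilde\beta-\tfrac\lambda2\nabla\ell(\tilde\beta),\qquad \ell(z)=\sum_j\log|z_j|+\sum_{j<k}\log|z_j^2-z_k^2|.$$
Since $\ell$ is concave there and the event is symmetric, the cross term in the loss has nonnegative mean. The squared correction is of order $L^{-2}$. By (2), the complementary event contributes an exponentially small amount. Hence $R_p(\beta)>1$ for large $L$.

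## 5 Examples

In Example 1, all coefficients are zero and $v=1$. Then $h(x)/x=\int_0^1e^{-x^2(1-u^2)/2}du$ decreases in $|x|$, and (4) becomes
$$S_t(x)=x\{1-t\,h(x)/x\}_+ .$$
For $t>1$ this is a thresholding rule. At $t=3$, which is within the dominance range, the threshold is about $1.96$.

In Example 2, $\Pi=N(0,s^2)$ with $s>0$, so there is no group structure. With $V=s^2+v$, we have $m=1/(2V)$, $J=\pi/(6\sqrt3V)$ and $\mathcal I=1/V$. At $t=3/2$, (5) gives an improvement of at least $0.81/(1+s^2)$ for every $v$. The James–Stein improvement is $1/(1+s^2)$.

In Example 3, a fraction $w>0$ of the coefficients are zero and the rest are arbitrary. Then $J\ge w^3\pi/(6\sqrt3v)$, so at $t=3/2$ the improvement is at least $0.68\,w^3/v$. The James–Stein improvement tends to zero as the nonzero coefficients grow. The ratio of the two improvements is therefore unbounded.

## 6 Discussion

The adaptive PACS has a risk justification that does not require true groups. In the settings studied here, $\lambda=3\sigma^2/(2p)$ improves on OLS asymptotically with no tuning search.

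The threshold $t^*$ is characterized exactly, but we have only bounded its numerical value. For $v>1$ we assume $\|\beta\|^2=O(p)$ in the uniform statements and obtain no rate. Convergence there rests on a logarithmic divergence and may be slow. Condition (C) allows any fixed amount of variance inflation, but excludes strong correlation between individual pairs of OLS estimates. Such designs remain open, as do ridge initial estimates and tuning by BIC.

## Appendix

Write $z=\tilde\beta$, $e=z-\beta$ and $r=z-\hat\beta$. Functions act on vectors coordinatewise. Let $F_p$ be the empirical distribution of the points $\pm z_j$, which are almost surely distinct. We identify $b\in\mathbb R^p$ with the odd function $b(\pm z_j)=\pm b_j$. Counting ordered pairs gives
$$P_p(b):=\frac{P(b)}{p^2}=\iint_{x\ne x'}\frac{|b(x)-b(x')|}{|x-x'|}\,dF_p\,dF_p+\frac1{2p^2}\sum_j\frac{|b_j|}{|z_j|}.\tag{6}$$
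The estimate $\hat\beta$ minimizes $\mathcal F_p(b)=p^{-1}(z-b)^TG(z-b)+\lambda p\,P_p(b)$.

For $\delta>0$ put $k_\delta(x)=x/\max(x^2,\delta^2)$. Then
$$|h(x)-(k_\delta*f)(x)|=\Big|\int_0^\delta\Big(\frac1u-\frac u{\delta^2}\Big)\{f(x-u)-f(x+u)\}\,du\Big|\le2\delta\|f'\|_\infty.\tag{7}$$

We use the following facts about isotonic regression with respect to $f$ or $F_p$. They follow from its description as the slope of a greatest convex minorant (Robertson, Wright and Dykstra, 1988).

- The projection $\bar S$ equals $S$ almost everywhere outside disjoint *pooled intervals*.
- On each pooled interval $\bar S$ is constant. The integral of $S-\bar S$ from the left end is nonnegative and vanishes at the right end.
- Projection preserves oddness and is a contraction in the supremum norm.

**Lemma 1.** *For $S\in L_2(f)$, $\mathcal P(\bar S)\le\mathcal P(S)$. Likewise $P_p(\bar b)\le P_p(b)$ for projection in $L_2(F_p)$.*

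This is a version of the order preservation property of Chiquet et al. (2017).

*Proof.* Let $F$ be either measure. Replace $1/|x-x'|$ by $w(x,x')=1/\max(|x-x'|,\delta)$, and set
$$g(x)=\int w(x,x')\operatorname{sgn}\{\bar S(x)-\bar S(x')\}\,dF(x').$$
The modified double integral for $S$ is at least $2\int Sg\,dF$. The one for $\bar S$ equals $2\int\bar Sg\,dF$.

On a pooled interval $g$ is nonincreasing, because moving right lowers the weights with positive sign and raises those with negative sign. Integration by parts on each pooled interval gives $\int(S-\bar S)g\,dF\ge0$. Now let $\delta\downarrow0$.

For the last term of (6), a pooled interval with positive level lies in $x>0$. There $1/x$ decreases, so $\sum|b(x)|/x\ge\sum\bar b(x)/x$ on that interval. Negative levels are symmetric, and level zero contributes nothing to $P_p(\bar b)$. □

Let $\mathcal D$ be a countable set of odd, smooth, compactly supported functions that is dense among all such functions in the norm $\|\phi\|_\infty+\|\phi'\|_\infty$. It is dense in $\mathcal H$.

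**Lemma 2.** $\inf_{\mathcal D}\mathcal F=\inf_{\mathcal H}\mathcal F$.

*Proof.* The functional $\mathcal P$ is a seminorm, with $\mathcal P(\mathrm{id})=1$ and $\mathcal P(\phi)\le\|\phi'\|_\infty$. It suffices to approximate any $\psi\in\mathcal H$ with $\mathcal P(\psi)<\infty$ by odd, smooth, compactly supported functions in $\|\cdot\|+\mathcal P(\cdot)$.

Let $\eta_L$ be an even, compactly supported, $1/L$-Lipschitz cutoff with values in $[0,1]$, equal to one on $[-L,L]$. The difference quotient of $(1-\eta_L)\psi$ is bounded in absolute value by
$$\{1-\eta_L(x)\}\frac{|\psi(x)-\psi(x')|}{|x-x'|}+\frac{|\psi(x')|}L.$$
By dominated convergence we may therefore assume that $\psi$ is supported in some $[-L,L]$.

The difference quotient of $\psi$ is locally Lebesgue integrable on $\mathbb R^2$, since $f$ is continuous and positive. Convolving $\psi$ with an even mollifier averages this quotient over diagonal translations. The quotients thus converge in $L_1$ on $[-L-2,L+2]^2$. Outside this square, nonzero terms have $|x-x'|\ge1$ once the mollifier has radius at most one. Their contribution is at most twice the $L_1(f)$ error, which tends to zero. □

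**Lemma 3.** *Under the assumptions of Theorem 1, $F_p$ converges weakly in probability to the law of $Z$. For $\phi,\chi\in\mathcal D$,*
$$p^{-1}\phi(z)^TG\chi(z)\to_P q(\phi,\chi),\qquad p^{-1}\phi(z)^TGe\to_P\langle\phi,\rho\rangle,\tag{8}$$
$$p^{-1}\sum_j(G\phi(z))_j^4=O_P(1),\qquad p^{-1}\sum_j(Ge)_j^4=O_P(1).\tag{9}$$

*Proof.* These statistics are unchanged by a simultaneous signed permutation of predictors and coefficients. By (A), we may therefore replace $\beta_j$ by $\xi_j|\beta_{\varpi(j)}|$, with independent uniform signs $\xi_j$ and an independent uniform permutation $\varpi$. By conditioning on $G$ and passing to subsequences, we may take $G$ deterministic and satisfying (B) and (C).

Given $\beta$, we have $e\sim N(0,\Sigma)$. The gradient in $e$ of each statistic in (8) has expected squared norm $O(1/p)$. The same is true of $\int g\,dF_p$ for bounded Lipschitz $g$. By the Gaussian Poincaré inequality, it suffices to consider conditional means, written $E_\beta$.

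The claim about $F_p$ follows from (C). Gaussian integration by parts gives
$$p^{-1}E_\beta\,\phi(z)^TGe=p^{-1}\sum_jE_\beta\phi'(z_j)\to E\phi'(Z)=\langle\phi,\rho\rangle.$$

In the first statistic of (8), the diagonal terms contribute $\langle\phi,\chi\rangle+o(1)$. For $j\ne k$, Taylor expansion in the covariance gives
$$E_\beta\phi(z_j)\chi(z_k)=E_\beta\phi(z_j)E_\beta\chi(z_k)+\Sigma_{jk}E_\beta\phi'(z_j)E_\beta\chi'(z_k)+O(\Sigma_{jk}^2).$$
Put $W_{jk}=G_{jk}\Sigma_{jk}$. Uniformly in $j$,
$$\sum_k|W_{jk}|\le c^2,\qquad\sum_{k\ne j}W_{jk}=1-G_{jj}\Sigma_{jj}\to-\theta.$$
We multiply the three terms of the expansion by $G_{jk}/p$ and sum over $j\neq k$.

- By oddness, the first term is $\xi_j\xi_k$ times a bounded quantity not involving the signs. Its sum has mean zero and variance $O(p^{-2}\sum G_{jk}^2)=O(1/p)$.
- In the second term, $E_\beta\phi'(z_j)$ is, up to a uniform $o(1)$, a fixed bounded continuous function of $|\beta_{\varpi(j)}|$, and likewise for $\chi'$. The resulting sum has mean tending to $-\theta E\phi'(Z)E\chi'(Z)$. Pairs of summands sharing an index have total weight $O(1/p)$, and disjoint pairs have covariance $O(1/p)$ and total weight $O(1)$. The variance is therefore $O(1/p)$.
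- The remainder contributes $O(\max_{j\ne k}|\Sigma_{jk}|)=o(1)$.

This proves (8).

Finally, $(G\phi(z))_j$ is Lipschitz in $e$ with a bounded constant. Its conditional mean is a sum of independent signs whose coefficients have bounded sum of squares. Its fourth moment is thus bounded. So is that of $(Ge)_j\sim N(0,G_{jj})$, and (9) follows. □

*Proof of Theorem 1.* We first prove statement 1 and convergence of the loss in probability. It suffices to treat deterministic sequences of outcomes along which

- the eigenvalue bounds in (B) hold,
- $\lambda p\to t$ and $e^TGe/p\to1$,
- all limits in Lemma 3 hold, and each statistic in (9) is bounded.

Indeed, these are countably many requirements. If the conclusion failed on events with probabilities bounded away from zero, a diagonal choice would give such outcomes inside those events.

By (2), $\|r\|^2/p$ is bounded and $P_p(\hat\beta)\le1$. Along a subsequence, the empirical law of the pairs $\pm(z_j,\hat\beta_j)$ thus converges to a law $f(x)dx\,\nu_x(db)$. By (6) and lower semicontinuity,
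$$\iint\frac{\iint|b-b'|\,\nu_x(db)\,\nu_{x'}(db')}{|x-x'|}f(x)f(x')\,dx\,dx'\le\liminf P_p(\hat\beta)\le1.\tag{10}$$

We claim that $\nu_x$ is almost everywhere a point mass. Put $\Phi_u(x)=\nu_x((-\infty,u])$. The numerator in (10) is at least $\int\Phi_u(x)\{1-\Phi_u(x')\}du$. Hence, for almost every $u$,
$$\int\frac{A_u(\delta)}{|\delta|}\,d\delta<\infty,\qquad A_u(\delta)=\int f(x)\Phi_u(x)\,f(x+\delta)\{1-\Phi_u(x+\delta)\}\,dx.$$
The function $A_u$ is continuous, by continuity of translation in $L_2$. So $A_u(0)=0$, and $\Phi_u(x)\in\{0,1\}$ for almost every $(u,x)$. This proves the claim.

Write the point mass as $x-\psi(x)$. Then $\psi\in\mathcal H$ by Fatou's lemma and symmetry, and (10) becomes
$$\mathcal P(\mathrm{id}-\psi)\le\liminf P_p(\hat\beta).\tag{11}$$

For $\chi\in\mathcal D$, the bound on $\|r\|^2/p$ gives uniform integrability, so
$$p^{-1}\sum_j|r_j-\chi(z_j)|^{4/3}\to\int|\psi-\chi|^{4/3}f\le\|\psi-\chi\|^{4/3}.$$
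Apply Hölder's inequality with (9), use (8), and let $\chi\to\psi$. For every $\phi\in\mathcal D$ we obtain
$$p^{-1}r^TG\phi(z)\to q(\psi,\phi),\qquad p^{-1}r^TGe\to\langle\psi,\rho\rangle.$$
Since $r^TGr\ge2r^TG\phi(z)-\phi(z)^TG\phi(z)$, letting $\phi\to\psi$ gives
$$q(\psi)\le\liminf p^{-1}r^TGr.\tag{12}$$

For $\phi\in\mathcal D$, the difference quotient of $\mathrm{id}-\phi$ is bounded and continuous. By (6) and (8), $\mathcal F_p(z-\phi(z))\to\mathcal F(\phi)$. Optimality of $\hat\beta$ and Lemma 2 now give $\limsup\mathcal F_p(\hat\beta)\le\inf_{\mathcal H}\mathcal F$.

Together with (11) and (12), this shows that $\psi$ minimizes $\mathcal F$ and that $r^TGr/p\to q(\psi)$. The minimizer is unique by strict convexity, so the whole sequence converges. The loss satisfies
$$p^{-1}(e-r)^TG(e-r)\to1-2\langle\psi_t,\rho\rangle+q(\psi_t).$$
By (2), the loss is at most $2e^TGe/p+2\lambda p$. This is uniformly integrable, since $e^TGe\sim\chi^2_p$. Statement 2 follows. □

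*Proof of Proposition 1.* For nondecreasing $S\in L_2(f)$, monotone convergence and (7) give
$$\mathcal P(S)=\lim_{\delta\downarrow0}2\langle S,k_\delta*f\rangle=2\langle S,h\rangle.\tag{13}$$
Put $S^\circ=\mathrm{id}-\psi^\circ$ and $U=\mathrm{id}-\theta a\rho$. The optimality condition for $\psi^\circ$ is
$$\langle\psi^\circ-\theta a\rho-th,\ \phi-\psi^\circ\rangle\ge0\quad\text{for all }\phi\in\mathcal C.$$
This says that $S^\circ=\operatorname{Iso}(U-th)$.

Integration by parts gives $1-a=\langle S^\circ,\rho\rangle=\int f\,dS^\circ\ge0$. Hence $0\le\theta a\le v$, and $U$ is nondecreasing by (3).

By (13), $S^\circ$ minimizes $\|U-S\|^2+t\mathcal P(S)$ among nondecreasing functions. Isotonic projection increases neither term, by Lemma 1 and the monotonicity of $U$. So $S^\circ$ is also the unrestricted minimizer. By convexity, for every $S=\mathrm{id}-\psi$ with $\psi\in\mathcal H$,
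$$t\mathcal P(S)-t\mathcal P(S^\circ)\ge2\langle U-S^\circ,S-S^\circ\rangle=-2q(\psi^\circ,\psi-\psi^\circ).$$
Therefore $\mathcal F(\psi)-\mathcal F(\psi^\circ)\ge q(\psi-\psi^\circ)$, and $\psi_t=\psi^\circ$. □

*Proof of Proposition 2.* By convolving with a normal density and letting its variance tend to zero, we may assume that $\hat f$ decays rapidly. Then $h(x)=\int_0^\infty\hat f(k)\sin(kx)\,dk$, so $\int fh'=m$. Integration by parts gives $m=\langle h,\rho\rangle$. Put
$$\Gamma=\int_0^\infty\!\!\int_0^\infty\hat f(k)\hat f(l)\hat f(k+l)\,dk\,dl.$$
Fourier inversion gives $\int f^3=6\Gamma/(2\pi)^2$, and
$$\|h\|^2=\tfrac12\int_0^\infty\!\!\int_0^\infty\hat f(k)\hat f(l)\{\hat f(k-l)-\hat f(k+l)\}\,dk\,dl=\tfrac12(2\Gamma-\Gamma)=J.$$

Let $A=\int_0^\infty\hat f^2$. The Cauchy–Schwarz inequality gives $\Gamma\le A\sqrt m$. This is the interpolation inequality associated with the Benjamin–Ono equation (see Weinstein, 1987). To bound $A$ we refine the Fourier splitting in Nash (1958), using
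$$\int_0^1(3-4u)\cos(ux)\,du=\frac{4(1-\cos x)}{x^2}-\frac{\sin x}{x}\le1.\tag{14}$$

To verify (14), note that $x^2+x\sin x-4(1-\cos x)$ is even and vanishes at zero. Its derivative is $x(2+\cos x)-3\sin x$. This is nonnegative for $x\ge0$, because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$.

Now $\hat f(k)^2=E\cos\{k(Z-Z')\}$ for independent $Z,Z'$ with density $f$. For every $L>0$, (14) yields
$$3LA-4m\le\int_0^L(3L-4k)\hat f(k)^2\,dk\le L^2.$$
Taking $L=3A/2$ gives $A\le\frac43\sqrt m$. Thus $J=\Gamma/2\le2m/3$, so $t^*\ge3$. The standard normal density has $m=1/2$ and $J=\pi/(6\sqrt3)$, which gives the upper bound.

For the variance inequality, rescale so that $\int x^2f=1/6$. We compare $f$ with $f_0(x)=\frac8{3\pi}(1-x^2)_+^{3/2}$, a fractional thin film profile (Segatti and Vázquez, 2020), which has the same variance. Its Stieltjes transform is $\frac83\{(\zeta^2-1)^{3/2}-\zeta^3\}+4\zeta$. Its Hilbert transform $h_0$ therefore satisfies
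$$h_0'(x)=4-8x^2+8|x|(x^2-1)_+^{1/2}\ge4-8x^2,$$
with equality on the support of $f_0$. Hence $m(f_0)=8/3$, and
$$\sqrt{m(f)m(f_0)}\ge\int_0^\infty k\hat f\hat f_0\,dk=\int fh_0'\ge\frac83.$$
So $m(f)\ge8/3$, and $m(f)\int x^2f\ge4/9$. □

*Proof of Theorem 2.* Put $\mathcal L(\psi)=1+q(\psi)-2\langle\psi,\rho\rangle$, and define
$$\psi^*=\frac{\rho}{1-\theta\mathcal I},\qquad\psi^\dagger=t(h+\theta m\psi^*).$$
Direct substitution shows that $q(\psi^*,\cdot)=\langle\rho,\cdot\rangle$ and $q(\psi^\dagger,\cdot)=t\langle h,\cdot\rangle$. It follows that
$$\mathcal L(\psi)=1-q(\psi^*)+q(\psi-\psi^*),$$
and that $\psi^\circ$ is the projection of $\psi^\dagger$ on $\mathcal C$ in the inner product $q$.

By (3), $1/(1-\theta\mathcal I)\le v$, so $\psi^*\in\mathcal C$. Projection on $\mathcal C$ cannot increase the distance to $\psi^*$. Therefore
$$\mathcal L(\psi^\circ)\le\mathcal L(\psi^\dagger)=1+t^2\Big(J+\frac{\theta m^2}{1-\theta\mathcal I}\Big)-\frac{2tm}{1-\theta\mathcal I}\le1-\frac{2tm-t^2J}{1-\theta\mathcal I},\tag{15}$$
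where the last step uses $m^2=\langle h,\rho\rangle^2\le J\mathcal I$.

Suppose $t\le t^*$. Then $tJ\le2m$, so $\mathcal L(\psi^\circ)\le1$. This gives $2a\ge q(\psi^\circ)\ge0$. By Proposition 1, $\psi_t=\psi^\circ$, and (15) is the first inequality in (5).

The numerator $2tm-t^2J$ is at least $t(t^*-t)J$, and also at least $2tm(1-t/t^*)$. The denominator is at most one. With $V=s^2+v$, Proposition 2 and (3) give
$$\frac m{1-\theta\mathcal I}\ge\frac{4/(9V)}{1-\theta/V}=\frac4{9(1+s^2)}.$$
This proves (5).

Now suppose $t>t^*$, and choose an even density with $tJ>2m$. The strict inequality survives convolution with a narrow normal density. It then survives a wide smooth cutoff and renormalization, since these converge in the Sobolev space $H^1$, on which $m$ and $J$ are continuous. Convolving once more, we obtain a density $f_1$ with $tJ(f_1)>2m(f_1)$ that is a compactly supported even law convolved with $N(0,\tau^2)$. Its Hilbert transform and its score have bounded derivatives.

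For $L^2\tau^2\ge v$, the density $f(x)=f_1(x/L)/L$ has the form of Section 2.2 for some $\Pi$. The quantities $m$, $J$, $\mathcal I$, $\|h'\|_\infty$ and $\|\rho'\|_\infty$ are all proportional to $L^{-2}$. For large $L$, we thus have $\psi^\dagger\in\mathcal C$ and $a=tm/(1-\theta\mathcal I)>0$. So $\psi_t=\psi^\dagger$, and the equality in (15) gives
$$\mathcal R(t,\Pi)=1+L^{-2}\{t^2J(f_1)-2t\,m(f_1)\}+O(L^{-4})>1.\qquad\square$$

*Proof of Corollary 1.* Any sequence with $\|\beta\|^2\le Mp$ has a subsequence along which $\Pi_p\to\Pi$ and $\|\beta\|^2/p\to M_0\ge s^2$. Theorems 1 and 2 give dominance for $t\le t^*$. For $t>t^*$, take the coefficients to be a typical independent sample from the law in part 2 of Theorem 2.

At $t=3/2$, (5) and $t^*\ge3$ give a limiting improvement of at least $\frac23(1+M_0)^{-1}$. The James–Stein improvement equals $p^{-1}(p-2)^2E\|X\tilde\beta\|^{-2}$, and conditionally on $X$ it lies in $[0,1]$. By (A), the off-diagonal part of $\beta^TG\beta$ has second moment $O(\|\beta\|^4/p)$ on the event in (B). Hence $\beta^TG\beta/p\to_PM_0$, and the James–Stein improvement tends to $(1+M_0)^{-1}$. □

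*Proof of Theorem 3.* Take $\Pi=\Pi_p$ and $v=1$. Constants $C$ depend only on $t$, and a subscript $p$ on a norm or inner product refers to $L_2(F_p)$.

The function $h$ is an average of translates of the Hilbert transform of the standard normal density. Hence $\|h\|_\infty$, $\|h'\|_\infty$ and $\int|h'|$ are bounded uniformly in $\beta$. Put $T=\mathrm{id}-th$. Let $S=S_t$ and $b^\circ$ be the isotonic regressions of $T$ with respect to $f$ and $F_p$, respectively.

Both $S$ and $b^\circ$ are within $C$ of the identity, by the supremum norm contraction. Both are $C$-Lipschitz. For $S$, this holds because $S=T$ outside the open pooled intervals, including at their endpoints. For $b^\circ$, an increment between adjacent points is at most the positive part of the corresponding increment of $T$. Extend $b^\circ$ linearly between the data points, and with slope one beyond them.

We first compare $\hat\beta$ with $b^\circ$. By Lemma 1, $\hat\beta$ is a nondecreasing function on the points $\pm z_j$. Set
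$$\delta=p^{-1/2},\qquad \hat h=k_\delta*F_p,\qquad \omega=(F_p\times F_p)(|x-x'|<\delta).$$
Then $E\omega\le Cp^{-1/2}$. Conditioning on each evaluation point $z_j$, and using (7) and $\int k_\delta^2\le C/\delta$, we get
$$E\|\hat h-h\|_p^2\le C\{\delta^2+(p\delta)^{-1}+(p\delta)^{-2}\}\le Cp^{-1/2}.$$
By (6), monotonicity and the Lipschitz bound,
$$P_p(\hat\beta)\ge2\langle\hat\beta,\hat h\rangle_p,\qquad P_p(b^\circ)\le2\langle b^\circ,\hat h\rangle_p+C(\omega+p^{-1}).$$
The function $b^\circ$ minimizes the strongly convex criterion $\|\mathrm{id}-b\|_p^2+2t\langle b,h\rangle_p$ over nondecreasing $b$. Combining this with $\mathcal F_p(\hat\beta)\le\mathcal F_p(b^\circ)$ gives
$$\|\hat\beta-b^\circ\|_p^2\le2t\|\hat h-h\|_p\|\hat\beta-b^\circ\|_p+C(\omega+p^{-1}).$$
Thus $E\|\hat\beta-b^\circ\|_p^2\le Cp^{-1/2}$.

We next compare $b^\circ$ with $S$. Let $F$ be the distribution function of $Z$, and put $g=(T-S)(b^\circ-S)$. The two projection inequalities give
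$$\|b^\circ-S\|_p^2\le\int g\,dF_p,\qquad\int g\,dF\le0.$$
The function $g$ is bounded and $C$-Lipschitz, and it vanishes outside the union $\Omega$ of the pooled intervals of $S$. Each such interval is bounded, and $T$ takes the same value at its two ends. Its length therefore equals the integral of $th'$ over it. So the deterministic set $\Omega$ has Lebesgue measure at most $t\int|h'|\le C$.

Since $F_p(x)$ is an average of $p$ independent variables in $[0,1]$ and has mean $F(x)$, integration by parts gives
$$E\|b^\circ-S\|_p^2\le C\int_\Omega E|F_p(x)-F(x)|\,dx\le Cp^{-1/2}.$$

We conclude that $p^{-1}E\|\hat\beta-S(z)\|^2\le Cp^{-1/2}$. The risk of $S(z)$ is exactly $E\{S(Z)-B\}^2=\mathcal R(t,\Pi_p)$, which is at most $C$. The Cauchy–Schwarz inequality now gives the stated bound.

For $t\le t^*$, Theorem 2 gives $\sup_\beta R_p(\beta)\le1+C_tp^{-1/4}$, and the supremum is at least $1$ because OLS is minimax. For $t>t^*$, Theorem 1 and part 2 of Theorem 2 show that its lower limit exceeds $1$. □
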